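# Turning Ground Head-Cycle-Free LP^MLN Programs into Markov Logic with Worst-Case Optimal Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Wang showed that a consistent tight LP^MLN program can be turned into a Markov Logic Network (MLN) by completion. We determine, up to a constant factor, the worst-case cost in treewidth of dropping tightness for ground head-cycle-free programs, when auxiliary atoms are allowed. Every such program of treewidth $k$ has a one-to-one, probability-preserving translation into an MLN of treewidth $O(k\log k)$. The best earlier bound known to us for a one-to-one translation is $O(k^2)$. For a consistent program of size $m$, our translation has size $O(m\log^2k)$, and size $O(m)$ can be achieved if the incidence graph is planar or excludes a fixed minor. Conversely, some programs of treewidth $O(k)$ cannot be approximated within total variation distance $1/2$ by any MLN of treewidth $o(k\log k)$. This lower bound uses no complexity assumption, and it holds even for soft rules without negation.

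## 1 Introduction

Language LP^MLN (Lee and Wang 2016) attaches the weights of Markov Logic (Richardson and Domingos 2006) to rules under the stable model semantics. One reason for this design is that inference methods for graphical models become applicable to logic programs. The link is Theorem 3 of Lee and Wang: a tight program whose hard rules are consistent has the same distribution as its completion, read as an MLN.

The inductive definitions that distinguish LP^MLN from Markov Logic are not tight. For them, Lee and Wang add loop formulas (Lin and Zhao 2004). There may be exponentially many of these, and they connect atoms that are far apart in the program. So they can destroy small treewidth, on which exact inference in graphical models relies. This paper asks how much of the structure of a program can be kept by the best possible translation.

The usual alternative to loop formulas is to let auxiliary atoms guess an order in which the true atoms are derived. This is enough for finding a stable model, but it can give wrong probabilities.

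**Example 1** Consider the program

$$1:\ p\quad(r_1)\qquad 1:\ q\quad(r_2)\qquad \alpha:\ p\leftarrow q\quad(r_3)\qquad \alpha:\ q\leftarrow p\quad(r_4).$$

Its stable models are $\emptyset$ and $\{p,q\}$, and the second has probability $e^2/(1+e^2)$. The atoms $p,q$ can be derived in either order. An MLN that guesses the order gives $\{p,q\}$ the probability $2e^2/(1+2e^2)$.

We therefore want a translation that is one-to-one. Janhunen (2004) gave such a translation of size $O(m\log m)$ for normal programs of size $m$. It stores a global level number for each atom, so the cost per atom grows with the program even when the treewidth is fixed. Hecher (2022) gave two translations guided by a tree decomposition of width $k$. The first has treewidth $O(k\log k)$ and is not one-to-one in general. The second is one-to-one and has treewidth $O(k^2)$.

We show that being one-to-one costs nothing asymptotically. For ground head-cycle-free programs, which include all ground normal programs, we prove the following.

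- There is a one-to-one, probability-preserving translation of treewidth $O(k\log k)$, even if the hard rules are inconsistent. For consistent programs its size is $O(m\log^2k)$ (Theorem 1).
- For consistent programs with small separators, such as planar programs, there is such a translation of size $O(m)$ (Theorem 2).
- In the worst case, treewidth $\Omega(k\log k)$ is needed even to approximate the distribution, whatever auxiliary atoms and weights the MLN uses (Theorem 3).

The idea of the translation is to let a single token carry out forward chaining. The token moves deterministically through a network built from the program, and it traverses each wire at most twice. For each separator we record only the order in which the token crosses it, which takes $O(k\log k)$ bits. Such records are the crossing sequences of automata theory (Rabin and Scott 1959; Hennie 1965). They can be checked locally, and determinism makes them unique.

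Section 2 reviews the two languages. Section 3 presents the translation, and Section 4 applies it to answer set programs and ProbLog. Section 5 gives the lower bound, and Section 6 discusses further related work. The proofs are in the appendix.

## 2 Review: LP^MLN and Markov Logic

All programs and MLNs in this paper are ground. Logarithms are to base 2.

### 2.1 Language LP^MLN

A *rule* has the form
$$A\leftarrow B\land N,$$
where $A$ is a disjunction of atoms, $B$ is a conjunction of atoms, and $N$ is a conjunction of expressions $\neg b$ and $\neg\neg b$ with $b$ an atom. We identify $A$ and $B$ with sets of atoms. The rule is a *constraint* if $A$ is empty. It is *definite* if $A$ is a single atom and $N$ is empty.

An LP^MLN program $\Pi$ is a finite nonempty set of weighted rules $w:r$. The weight is a real number (a *soft* rule) or the symbol $\alpha$ (a *hard* rule). Let $\sigma$ be the set of atoms occurring in $\Pi$. For $I\subseteq\sigma$, let $\Pi_I$ be the set of rules satisfied by $I$. The set $\mathrm{SM}[\Pi]$ consists of those $I$ that are stable models of $\Pi_I$, that is, minimal models of the reduct
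$$\{A\leftarrow B \mid (A\leftarrow B\land N)\text{ is in }\Pi_I\text{ and } I\models N\}.$$
It always contains $\emptyset$. The weight $W_\Pi(I)$ is $\exp(\sum_{w:r\in\Pi_I}w)$ if $I\in\mathrm{SM}[\Pi]$, and $0$ otherwise. The probability of $I$ is
$$P_\Pi(I)=\lim_{\alpha\to\infty}\frac{W_\Pi(I)}{\sum_J W_\Pi(J)}.$$
The *stable models* of $\Pi$ are the interpretations of nonzero probability. We call $\Pi$ *consistent* if some member of $\mathrm{SM}[\Pi]$ satisfies all hard rules.

The *positive dependency graph* has an edge from each atom of $A$ to each atom of $B$, for every rule. The program is *tight* if this graph is acyclic. It is *head-cycle-free* if no strongly connected component contains two atoms of the same head. Tight programs and programs without disjunction are head-cycle-free.

We say that a rule is *active* in $I$ if $I\models B\land N$ and $|A\cap I|=1$. Let $D(I)$ be the least set of atoms such that $B\subseteq D(I)$ implies $A\cap I\subseteq D(I)$ for every active rule. The following is the characterization of Ben-Eliyahu and Dechter (1994), restated for LP^MLN.

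**Proposition 1** *For any head-cycle-free program $\Pi$, we have $I\in\mathrm{SM}[\Pi]$ if and only if $I\subseteq D(I)$.*

### 2.2 Markov Logic and Treewidth

An MLN $\mathbb L$ is a finite list of weighted propositional formulas, again with real weights or $\alpha$. Its distribution $P_{\mathbb L}$ is defined by the same limit, with no stability condition. Its *models* are the interpretations of nonzero probability.

We say that an MLN over a signature $\sigma'\supseteq\sigma$ *represents* $\Pi$ if restriction to $\sigma$ is a probability-preserving bijection from its models onto the stable models of $\Pi$.

A *tree decomposition* of a graph is a tree with a set of vertices, called a *bag*, at each node. Every edge lies within some bag, and the bags containing any given vertex form a nonempty subtree. The *width* is the largest bag size minus one. The *treewidth* of the graph is the least width of a tree decomposition.

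The treewidth of an MLN is that of its Markov network, in which two atoms are adjacent if they occur in a common formula. The treewidth of a program is that of its *incidence graph*, whose vertices are the atoms and the rules, with each rule adjacent to the atoms occurring in it. The *size* of the program is the number of vertices and edges of this graph.

Hecher's bounds refer to the primal graph of a program, which is defined like the Markov network. The treewidth of the incidence graph exceeds that of the primal graph by at most one, so our upper bounds also hold for that parameter.

## 3 Turning LP^MLN into MLN

Throughout this section, $\Pi$ is head-cycle-free.

### 3.1 Layouts

Let $G$ be the incidence graph of $\Pi$ together with a new vertex $*$ that is adjacent to every rule.

A *layout* consists of a tree $\tau$ of maximum degree at most 3 and an assignment of each edge of $G$ to a node of $\tau$. For a vertex $v$ of $G$, let $\tau_v$ be the least subtree containing all nodes to which edges of $v$ are assigned. The *load* of a node $t$ is
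$$\ell_t=2+|\{\text{edges assigned to }t\}|+|\{v\mid t\in\tau_v\}|.$$
We describe the translation for an arbitrary layout. Theorems 1 and 2 come from two choices of the layout.

### 3.2 Forward Chaining by a Single Token

For every rule $r$ of the form $A\leftarrow B\land N$, form the arcs
$$*\to r,\qquad b\to r\ \ (b\in B),\qquad r\to a\ \ (a\in A).$$
Each arc is assigned to the same node as the edge of $G$ that it comes from.

We turn this directed graph into a network of *gates* and directed *wires*. A gate $g$ has at most two incoming wires, at most two outgoing wires in a fixed order, and a *threshold* $\theta_g\geq1$. Each gate is placed at a node of $\tau$. For every vertex $v$, choose a root of $\tau_v$ and proceed as follows.

- Merge the arcs entering $v$ by a tree of gates that follows $\tau_v$ towards its root. At each node, a chain of gates merges the arcs assigned there with the wires coming from the children. If $v$ is an atom, these gates have threshold 1. If $v$ is a rule, the threshold of each gate is its number of incoming wires. A vertex with no entering arc gets one gate of threshold 1 with no incoming wires, placed at the root. For $v=*$, this gate is called the *start gate*.
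- In the same way, build a tree of gates of threshold 1 that branches out from the root of $\tau_v$ to the arcs leaving $v$. If there are no such arcs, this tree is a single gate.
- Join the first tree to the second by a wire $e_v$, with both ends at the root of $\tau_v$.

The arcs become wires. On each arc $r\to a$ we insert a gate, called a *switch*. Its threshold is 1 if $r$ is active in $I$ and $a\in I$. Otherwise its threshold is 2, which it cannot reach. These thresholds are the only part of the network that depends on $I$.

By construction, node $t$ holds $O(\ell_t)$ gates, and every wire joins two gates at equal or adjacent nodes.

Each wire has two *signals*: a *call*, which goes from its tail to its head, and a *return*, which goes back. Consider the following recursive procedure for a wire $e$ with head $g$.

> **Visit**$(e)$. Send the call of $e$. If this is the $\theta_g$-th call that $g$ has received, execute Visit$(f)$ for each outgoing wire $f$ of $g$, in order. Then send the return of $e$.

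The *trace* of $I$ is the sequence of signals sent by Visit$(e_*)$. A gate receives its $\theta_g$-th call at most once, so no signal is sent twice. Thus the trace is a finite closed walk from the start gate, which we regard as the path of a token.

Apart from the start gate, a gate calls its outgoing wires exactly when it has received $\theta_g$ calls. So the called wires form the least set that contains $e_*$ and is closed under the thresholds. Consequently, for every atom $a$,
$$a\in D(I)\iff\text{the call of }e_a\text{ occurs in the trace of }I.\tag{1}$$

The procedure needs no global stack. Let $g$ be a gate other than the start gate, with outgoing wires $f_1,\dots,f_d$. Its response to an arriving signal is determined by $\theta_g$ and by what has happened at $g$:

- It answers the $\theta_g$-th call by the call of $f_1$, provided that $d\geq1$. In all other cases, it answers a call by the return of the same wire.
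- After the $\theta_g$-th call, it answers the return of $f_i$ by the call of $f_{i+1}$ if $i<d$. If $i=d$, it answers by the return of the wire that brought the $\theta_g$-th call.

A *history* of $g$ is a sequence $x_1y_1\dots x_ny_n$ ($n\geq0$) of distinct signals in which each $x_i$ arrives at $g$ and $y_i$ is the response just described. The only history of the start gate is the call of $e_*$ followed by its return. A history has at most eight signals.

**Example 1 continued** Let $I=\{p,q\}$, and suppose that $*$ serves the rules in the order of their indices. The token moves forward along $*,r_1,p,r_4$. Rule $r_4$ has not yet been called from $*$, so the token returns. The same happens along $*,r_2,q,r_3$. Next it moves along $*,r_3,p$, finds that $p$ has already been derived, and returns. Finally it does the same along $*,r_4,q$. Only one of the two derivation orders occurs.

### 3.3 Local Certificates

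Root $\tau$ at the node $t_0$ that holds the start gate. For a node $t$, let $X_t$ be the set of signals of the wires that have at least one end at $t$. Then $|X_t|=O(\ell_t)$.

The *places* of $t$ are the gates at $t$ and the neighbors of $t$ in $\tau$. We regard a signal in $X_t$ as going from one place to another, replacing a gate outside $t$ by the neighbor that holds it. The *home* of $t$ is the start gate if $t=t_0$, and the parent of $t$ otherwise.

A *certificate* for $I$ assigns to each node $t$ a possibly empty sequence $s_t$ of distinct signals from $X_t$, subject to three conditions.

- **(C1)** $s_t$ is a closed walk on the places of $t$ that starts and ends at the home of $t$.
- **(C2)** For every gate $g$ at $t$, the restriction of $s_t$ to the signals entering or leaving $g$ is a history of $g$.
- **(C3)** For adjacent nodes $t$ and $u$, the sequences $s_t$ and $s_u$ have the same restriction to $X_t\cap X_u$.

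**Proposition 2** *Every interpretation $I$ has exactly one certificate. In it, $s_t$ is the restriction of the trace of $I$ to $X_t$.*

A sequence $s_t$ can be written with $O(\ell_t\log\ell_t)$ bits, and the conditions on it can be tested by sorting. This gives the following proposition.

**Proposition 3** *From a head-cycle-free program $\Pi$ and a layout, one can construct in polynomial time a set $F$ of clauses of length at most 3 with the following properties. Its atoms include $\sigma$ and an atom $\mathit{Sat}_r$ for each rule $r$.*

*(a) An interpretation $I\subseteq\sigma$ extends to exactly one model of $F$ if $I\in\mathrm{SM}[\Pi]$, and to none otherwise. In that model, $\mathit{Sat}_r$ is true if and only if $I\models r$.*

*(b) $F$ has $O(\sum_t\ell_t\log^2\ell_t)$ clauses.*

*(c) The Markov network of $F$ has treewidth $O(\max_t\ell_t\log\ell_t)$.*

### 3.4 The Translation

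For a consistent program $\Pi$, the MLN $\mathbb L_\Pi$ consists of
$$\alpha:\ C\quad(C\in F)\qquad\text{and}\qquad w:\ \mathit{Sat}_r\quad(w:r\in\Pi).$$
If $\Pi$ is not known to be consistent, we list each clause of $F$ $h+1$ times, where $h$ is the number of hard rules. This does not change the Markov network.

**Theorem 1** *Let $\Pi$ be a ground head-cycle-free LP^MLN program of size $m$ with $h$ hard rules, given with a tree decomposition of width $k\geq2$ of its incidence graph. One can construct in polynomial time an MLN of treewidth $O(k\log k)$ that represents $\Pi$. It consists of $O((h+1)\,m\log^2k)$ weighted clauses of length at most 3. If $\Pi$ is consistent, the factor $h+1$ can be dropped.*

A planar program can have treewidth of order $\sqrt m$, and then the size bound of Theorem 1 is worse than Janhunen's. However, a suitable layout has few nodes of large load, and Proposition 3 charges each node only for its own load.

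**Theorem 2** *Fix $c>0$ and $0<\beta<1$. Let $\Pi$ be a consistent ground head-cycle-free LP^MLN program of size $m$. Suppose that every subgraph of its incidence graph with $n$ edges has treewidth at most $cn^\beta$. Then $\Pi$ is represented by an MLN consisting of $O(m)$ weighted clauses of length at most 3.*

The assumption holds with $\beta=1/2$ for planar graphs and for graphs excluding any fixed minor (Alon, Seymour, and Thomas 1990). No assumption is made on the number or the length of the loops.

## 4 Relation to ASP and ProbLog

An unweighted program can be handled by adding the unit clauses $\mathit{Sat}_r$ to $F$. A well-defined ProbLog program can be handled through Theorem 4 of Lee and Wang (2016), which says that its distribution is that of an LP^MLN program in which the rules are hard and each probabilistic fact is replaced by at most two one-atom rules. That program is consistent and has no disjunction.

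**Corollary 1** *Suppose that a ground program of size $m$ is given with a tree decomposition of width $k\geq2$ of its incidence graph.*

*(a) If it is an unweighted head-cycle-free program, its stable models are in bijection, by restriction, with the models of a 3-CNF formula of size $O(m\log^2k)$ and treewidth $O(k\log k)$.*

*(b) If it is a consistent head-cycle-free LP^MLN program or a well-defined ProbLog program, the probability of any conjunction of literals can be computed from the numbers $e^w$ with $2^{O(k\log k)}m$ additions and multiplications and one division.*

Part (b) is variable elimination on $\mathbb L_\Pi$, with the hard clauses treated as factors with values 0 and 1.

## 5 A Matching Lower Bound

An MLN could conceivably do better by not being one-to-one, by using carefully chosen real weights, by arranging the atoms in a different tree, or by allowing some error. We show that none of these helps.

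For an MLN $\mathbb L$ over a signature containing $\sigma$, let $\mathrm{dist}(\Pi,\mathbb L)$ be the total variation distance between $P_\Pi$ and the marginal of $P_{\mathbb L}$ on $\sigma$.

**Theorem 3** *For every power of two $k\geq4$ there is a consistent ground LP^MLN program $\Pi_k$ without disjunction, of size polynomial in $k$ and treewidth at most $7k+4$, such that every MLN $\mathbb L$ of treewidth $d$ satisfies*
$$\mathrm{dist}(\Pi_k,\mathbb L)\ \geq\ 1-2^{\,8-(k\log k-d)/2}.$$
*In particular, distance at most $1/2$ requires $d\geq k\log k-18$.*

The program has a clock that advances in $k$ steps, and $k$ atoms that are each derived between two consecutive steps. All of these atoms are true in every stable model, so their truth values carry no information. The moments at which they are derived carry $k\log k$ bits, and the program uses these bits to generate a random word of an error-correcting code.

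Under the LP^MLN semantics, neither negation nor constraints are needed for this effect.

**Corollary 2** *For every power of two $k\geq4$ and every $\varepsilon>0$ there is a ground program $\Pi$ consisting only of soft definite rules, of size polynomial in $k$ and treewidth at most $7k+4$, such that every MLN $\mathbb L$ of treewidth $d$ satisfies*
$$\mathrm{dist}(\Pi,\mathbb L)\ \geq\ 1-\varepsilon-2^{\,8-(k\log k-d)/2}.$$

Without its weights, the program of Corollary 2 has a single stable model, which is described by unit clauses. So a program can have a trivial translation into SAT while its weighted version is among the hardest to translate into Markov Logic.

## 6 Other Related Work

Lifschitz and Razborov (2006) showed, under a complexity assumption, that translations of normal programs without auxiliary atoms cannot have polynomial size.

Hecher (2022) is the closest work to ours. Besides the two translations mentioned in the introduction, he proved that, under the Exponential Time Hypothesis, consistency of normal programs cannot be decided in time $2^{o(k\log k)}\mathrm{poly}(m)$. This limits efficiently computable translations. Theorem 3 is unconditional, and it applies to all MLNs, including approximate ones.

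Eiter, Hecher, and Kiesel (2021) gave a cycle-breaking translation that preserves weighted counts. Its treewidth bound depends on an additional parameter of the dependency graph.

Several of our ingredients are classical. Forward chaining with counters is due to Dowling and Gallier (1984). The proof of Proposition 2 is the crossing-sequence argument for two-way automata, carried out on a tree. The clustering in the proof of Theorem 1 follows Frederickson (1997), and the recursion in the proof of Theorem 2 is that of nested dissection (Lipton, Rose, and Tarjan 1979). Our contribution is to run the stability test as a walk that uses each wire at most twice, and to derive the translation from this walk.

In the lower bound, storing $\log k$ bits in the position of a vertex in a linear order is the idea behind known hardness results for acyclicity problems (Bonamy et al. 2018). That good codes have no graphical realizations of small width is known in coding theory (Kashyap 2009).

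## 7 Conclusion

With auxiliary atoms, the completion theorem for LP^MLN extends from tight programs to all ground head-cycle-free programs. The worst-case treewidth is $\Theta(k\log k)$, whether one asks for an exact one-to-one translation or only for a rough approximation. For consistent programs with small separators, linear size suffices.

We have not treated disjunctive programs with head cycles, and we do not claim that the size bound of Theorem 1 is optimal. That bound uses the sorting networks of Ajtai, Komlós, and Szemerédi (1983), whose constants are large. Batcher's networks (1968) give size $O(m\log^3k)$ with the same treewidth bound. Whether the translation is useful in practice remains to be tested.

# Appendix

## A Proof of Proposition 1

Let $Q$ be the reduct of $\Pi_I$ relative to $I$. Then $I\models Q$ and $D(I)\subseteq I$. Every active rule is satisfied by $I$, so it contributes $A\leftarrow B$ to $Q$. Hence every model $J\subseteq I$ of $Q$ has the closure property that defines $D(I)$, and so contains $D(I)$. If $I\subseteq D(I)$, it follows that $I$ is minimal.

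Conversely, suppose that $I\setminus D(I)\neq\emptyset$. Among the strongly connected components of the positive dependency graph that meet $I\setminus D(I)$, choose one, $K$, from which no other is reachable. Let $U=K\cap(I\setminus D(I))$. We show that $I\setminus U\models Q$, so that $I$ is not minimal.

Take $A\leftarrow B$ in $Q$ with $B\subseteq I\setminus U$. Then $A\cap I\neq\emptyset$. Suppose that $A\cap I\subseteq U$. By head-cycle-freeness, $A\cap I$ is a single atom $a\in U$, so the rule is active. Each atom of $B$ lies in $I\setminus U$ and is reachable from $K$, so it lies in $D(I)$ by the choice of $K$. Then $a\in D(I)$, a contradiction. Hence $A$ meets $I\setminus U$. ∎

## B Proof of Proposition 2

Wires join only equal or adjacent nodes of the tree $\tau$. Therefore:

> (†) If the token leaves a node $t$ for a neighbor $u$, it stays in the component of $\tau-t$ containing $u$ until it re-enters $t$ from $u$. If $t\neq t_0$, the token starts and ends in the component containing the parent of $t$.

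**Existence.** The restrictions of the trace satisfy (C1) by (†). They satisfy (C2) by the definition of a history, and (C3) because they are restrictions of one sequence.

**Uniqueness.** Let $(s_t)$ be any certificate. We first show by induction on $n$ that, for every node $t$, the restriction of the first $n$ signals of the trace to $X_t$ is a prefix of $s_t$.

By (C2) for the start gate, $s_{t_0}$ is nonempty. By (C1), it begins with a signal leaving the start gate, which can only be the call of $e_*$. This signal belongs to $X_t$ only for $t=t_0$. This settles the case $n=1$.

For the induction step, let the $n$-th signal $x$ of the trace arrive at a gate $g$ at node $t$, and let $y$ be the next signal of the trace. Then $g$ is not the start gate, so it is not the home of $t$. The prefix of $s_t$ given by the induction hypothesis ends with $x$. By (C1), $s_t$ continues with a signal leaving $g$. Up to $x$, the sequence $s_t$ and the trace have the same restriction to $g$. So (C2) forces this next signal to be $y$.

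If $y$ ends at a gate at $t$, it belongs to no other $X_u$, and the step is complete. Otherwise $y$ enters a neighbor $u$. Let $p$ be the restriction of the first $n$ signals to $X_u$, which is a prefix of $s_u$. We make two observations.

- By (C3) and what we have just shown about $s_t$, the signal $y$ occurs in $s_u$, and it is the first signal of $X_t\cap X_u$ after $p$.
- After $n$ signals the token is at $t$. So by (†), the walk $p$ ends at the place $t$ of $u$. This includes the case where $p$ is empty, since $t$ is then the home of $u$.

By (C1), the signal following $p$ in $s_u$ leaves the place $t$, so it belongs to $X_t\cap X_u$. Hence it is $y$. This completes the induction.

It remains to show that no $s_t$ extends beyond the restriction of the whole trace. That restriction is a closed walk at the home of $t$, so a further signal would leave the home. For $t=t_0$, it would be a second call of $e_*$, which is excluded. Now let $u$ be a child of a node $t$ for which the claim holds. A further signal of $s_u$ would belong to $X_t\cap X_u$, contrary to (C3). The claim follows for all nodes, from the root downwards. ∎

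## C Proof of Proposition 3

**Variables.** Besides $\sigma$, we use the following Boolean variables.

1. For each rule $r$ and each $t\in\tau_r$, there are three *status bits*. They refer to those edges of $r$ that are assigned to $t$ or to its descendants in the rooted tree $\tau_r$. They say whether all body literals on these edges are true, whether at least one head atom on them is true, and whether at least two are true.
2. For each rule $r$, there are variables $\mathit{Sat}_r$ and $\mathit{Act}_r$, which say that $r$ is satisfied and that $r$ is active.
3. For each $t$ and $x\in X_t$, there is a number $\mathit{pos}_t(x)$ of $\lceil\log(|X_t|+1)\rceil$ bits. It is the position of $x$ in $s_t$, or 0 if $x$ does not occur.
4. For adjacent $t,u$ and $x\in X_t\cap X_u$, there is a number $\mathit{cross}(x)$ of $\lceil\log(|X_t\cap X_u|+1)\rceil$ bits. It is the position of $x$ in the common restriction in (C3), or 0 if $x$ does not occur.

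**The checker at a node.** For each node $t$ we build a Boolean circuit with one output. Its inputs are:

- the atoms $a$ with $t\in\tau_a$;
- for each rule $r$ with $t\in\tau_r$, the variables $\mathit{Sat}_r$ and $\mathit{Act}_r$ and the status bits of $r$ at $t$ and at the children of $t$ in $\tau_r$;
- the numbers $\mathit{pos}_t(x)$ and, where defined, $\mathit{cross}(x)$, for $x\in X_t$.

There are $O(\ell_t\log\ell_t)$ input bits. The circuit performs four tests.

*(i) Rules.* It tests that the status bits at $t$ have the values determined by the status bits of the children and by the atoms on the edges assigned to $t$. If $t$ is the root of $\tau_r$, it also tests that $\mathit{Sat}_r$ and $\mathit{Act}_r$ have the values determined by the status bits. This takes $O(\ell_t)$ Boolean operations.

*(ii) Conditions (C1) and (C3).* For each $x\in X_t$, it forms a record of $O(\log\ell_t)$ bits. The record contains $\mathit{pos}_t(x)$, the number $\mathit{cross}(x)$ where defined, and the names of the source and target places of $x$, which are constants. It sorts the records by $\mathit{pos}_t$, using a sorting network with $O(\ell_t\log\ell_t)$ comparators (Ajtai, Komlós, and Szemerédi 1983). Then it scans the sorted list once and tests that

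- the nonzero values of $\mathit{pos}_t$ are $1,2,3,\dots$, without gaps or repetitions;
- the records with nonzero $\mathit{pos}_t$ form a closed walk at the home of $t$;
- for each of the at most three neighbors $u$, those among these records that belong to $X_t\cap X_u$ carry the $\mathit{cross}$ values $1,2,3,\dots$, in this order;
- every record with $\mathit{pos}_t=0$ has $\mathit{cross}=0$, where defined.

The scan uses a constant number of registers of $O(\log\ell_t)$ bits. Each comparator and each scanning step takes $O(\log\ell_t)$ operations, so this test takes $O(\ell_t\log^2\ell_t)$ operations.

*(iii) Condition (C2).* For each gate at $t$, it compares the positions of the at most eight signals of the gate with one another and with 0. The outcomes and the threshold determine whether (C2) holds for the gate. For a switch on $r\to a$, the threshold is read from $\mathit{Act}_r\land a$. This takes $O(\ell_t\log\ell_t)$ operations.

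*(iv) Stability.* For each atom $a$ such that $t$ is the root of $\tau_a$, it tests that if $a$ is true then the call of $e_a$ has a nonzero position. This takes $O(\ell_t\log\ell_t)$ operations.

Each operation has at most two arguments. For each operation, introduce a new atom and clauses of length at most 3 saying that this atom equals the result. Add a unit clause for the output of each checker. Let $F$ be the set of all these clauses. This proves (b).

**Proof of (a).** Fix $I$. The tests (i) hold for exactly one assignment to the variables in items 1 and 2, namely the intended one. Given this assignment, the values of $\mathit{pos}$ and $\mathit{cross}$ that pass all tests (ii) and (iii) correspond bijectively to the certificates for $I$. In particular, (C3) is enforced because the checkers at $t$ and $u$ read the same numbers $\mathit{cross}(x)$.

By Proposition 2, there is exactly one such choice of values, and it describes the trace. By (1), it passes all tests (iv) if and only if $I\subseteq D(I)$. By Proposition 1, this means $I\in\mathrm{SM}[\Pi]$. The atoms introduced for the operations are determined by the inputs.

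**Proof of (c).** Evaluate the checker at $t$ one operation at a time. Keep all its inputs throughout, sort in place, and accumulate the results of the tests in one bit. Then $O(\ell_t\log\ell_t)$ values are in use at any moment.

For each operation, form a bag consisting of the inputs of the checker, the values currently in use, and the result. These bags form a path decomposition for the clauses of this checker. For each edge $tu$ of $\tau$, join one bag of $t$ to one bag of $u$. The result is a tree.

An atom introduced for an operation occurs in one checker only. For any other variable, the nodes having it as an input form a subtree of $\tau$: this is $\tau_a$, $\tau_r$, a single node, or two adjacent nodes. The variable lies in all bags of these nodes. So we have a tree decomposition of the required width. ∎

## D Proof of Theorem 1

**Lemma 1** *For any layout, $\mathbb L_\Pi$ represents $\Pi$.*

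*Proof.* By Proposition 3(a), the models of $F$ correspond bijectively to the members $I$ of $\mathrm{SM}[\Pi]$. For finite $\alpha$, the weight of the model extending $I$ is $W_\Pi(I)$ times a factor that does not depend on $I$. So it suffices to show that the interpretations violating $F$ have probability tending to 0.

If $\Pi$ is consistent, some model of $F$ violates no hard formula, while each of these interpretations violates at least one. In the general version, each of these interpretations violates at least $h+1$ hard formulas, while the model of $F$ extending $\emptyset$ violates at most $h$. In both cases their relative weight is $O(e^{-\alpha})$. ∎

We define layouts of an arbitrary graph in the same way as for $G$.

**Lemma 2** *A graph with $n\geq1$ edges and a tree decomposition of width $k$ has a layout with at most $2n$ nodes, in which the edges are assigned bijectively to the leaves and each node lies in at most $k+1$ of the subtrees $\tau_v$.*

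*Proof.* For each edge, attach a new leaf to a node whose bag contains the edge, give it the same bag, and assign the edge to it. Split nodes of large degree, copying their bags, until the maximum degree is at most 3. If $t\in\tau_v$, then $v$ is in the bag of $t$. Now delete unassigned leaves repeatedly and suppress nodes of degree 2. This does not change which subtrees $\tau_v$ contain a remaining node. ∎

**Proof of Theorem 1.** The graph $G$ has at most $m$ edges, and adding $*$ to all bags gives a tree decomposition of $G$ of width $k+1$. Take the layout of Lemma 2, which has at most $2m$ nodes.

Start with each node as its own cluster. Merge two adjacent clusters whenever their union has at most $k$ nodes and at most three neighboring clusters, until no merge is possible. Contracting the clusters gives a new layout, say with $M$ nodes.

Suppose that $M\geq2$. In a tree of maximum degree at most 3, at least half of the nodes have degree at most 2. Pair each such cluster with one of its neighbors. Their union would have at most three neighbors, so it has more than $k$ nodes. Each cluster occurs in at most four of the pairs. Hence $kM/2\leq4\cdot2m$. So $kM=O(m)$, and this also holds when $M=1$, because $k\leq m$.

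At most $k$ edges are assigned to a cluster. If $\tau_v$ meets the cluster, then either $v$ is an end of one of these edges, or $\tau_v$ contains one of the at most three tree edges leaving the cluster. There are at most $2k+3(k+2)$ such vertices. So every load is $O(k)$, and the sum of the loads is $O(m)$. The theorem follows from Proposition 3 and Lemma 1. ∎

The same layout proves Corollary 1(a), since the stable models of an unweighted program are the members of $\mathrm{SM}[\Pi]$ that satisfy all rules.

## E Proof of Theorem 2

Every subgraph of $G$ with $n$ edges has treewidth at most $cn^\beta+1$. A tree of maximum degree at most 3 with $n\geq2$ leaves has an edge with at most $2n/3$ leaves on each side. So by Lemma 2, any set of $n\geq2$ edges of $G$ can be split into two parts, each of size at most $2n/3$, such that at most $cn^\beta+2$ vertices are incident with both parts.

Split the edge set of $G$ recursively in this way. This gives a rooted binary tree whose leaves are the edges of $G$, and we use it as the layout. Let $n_t$ be the number of leaves below a node $t$. For an inner node $t$, let $S_t$ be the set of vertices incident with both parts of its split. For a leaf, let $S_t$ consist of the two ends of its edge. Then $|S_t|=O(n_t^\beta)$, and the subtree at $t$ has height $O(\log2n_t)$. If $t\in\tau_v$, then $v$ has an edge below $t$. Hence $\ell_t\leq2n_t+3$.

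Consider a pair $(v,t)$ with $t\in\tau_v$. The top node $u$ of $\tau_v$ satisfies $v\in S_u$. So we may charge $(v,t)$ to $(v,u)$, where $u$ is the lowest node at or above $t$ with $v\in S_u$. Going downwards, $\tau_v$ branches only at nodes $u$ with $v\in S_u$. Therefore the nodes charged to a given pair $(v,u)$ lie on at most two downward paths from $u$. There are $O(\log2n_u)$ of them, and each satisfies $\log\ell_t=O(\log2n_u)$. Since $\ell_t\leq3+|\{v\mid t\in\tau_v\}|$, we obtain
$$\sum_t\ell_t\log^2\ell_t=O\Big(\sum_u n_u^\beta\log^3(2n_u)\Big).$$

For each $j\geq0$, no node with $(3/2)^j\leq n_u<(3/2)^{j+1}$ lies below another such node. So there are at most $m(2/3)^j$ of them, and the last sum is
$$O\Big(m\sum_{j\geq0}(2/3)^{(1-\beta)j}(j+1)^3\Big)=O(m).$$
The theorem follows from Proposition 3 and Lemma 1. ∎

## F Proof of Theorem 3

Let $D=k\log k$ and $N=9D$. Note that $D\geq8$.

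**Lemma 3** *There are vectors $g_1,\dots,g_N\in\mathbb F_2^D$ such that any $N/3$ of them span a subspace of dimension at least $D-5$.*

*Proof.* Choose the vectors uniformly and independently. There are at most $2^{6D}$ subspaces of codimension 6 and at most $2^N$ sets of $N/3$ indices. The vectors with given indices lie in a given such subspace with probability $2^{-2N}$. So the probability of failure is at most $2^{6D-N}<1$. ∎

Let $\mathcal C=\{(\langle g_1,x\rangle,\dots,\langle g_N,x\rangle)\mid x\in\mathbb F_2^D\}$, and let $\mu$ be the uniform distribution on $\mathcal C$. By Lemma 3, $|\mathcal C|\geq2^{D-5}$, and any assignment to at least $N/3$ coordinates extends to at most 32 words of $\mathcal C$.

**Lemma 4** *Let $\nu$ be the marginal distribution of a tuple $Y$ of $N$ distinct atoms in an MLN of treewidth $d$. The total variation distance between $\mu$ and $\nu$ is at least $1-2^{8-(D-d)/2}$.*

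*Proof.* It suffices to prove the bound for each finite value of $\alpha$ and pass to the limit.

We use the balanced separation property of treewidth (Cygan et al. 2015, Chapter 7). The atoms can be partitioned into sets $V_1,S,V_2$ such that $|S|\leq d+1$, no edge joins $V_1$ to $V_2$, and each $V_i$ contains at most $2N/3$ atoms of $Y$. By distributing the atoms of $Y\cap S$, we can split $Y$ into $Y_1\subseteq V_1\cup S$ and $Y_2\subseteq V_2\cup S$, each of size at least $N/3$.

No formula contains atoms from both $V_1$ and $V_2$. So $Y_1$ and $Y_2$ are independent given any assignment $s$ to $S$, and
$$\nu(y)=\sum_s\lambda_s\,\nu_{s,1}(y_1)\,\nu_{s,2}(y_2).$$
Here $y_i$ is the restriction of $y$ to $Y_i$, the $\nu_{s,i}$ are distributions, and the at most $2^{d+1}$ nonnegative numbers $\lambda_s$ sum to 1. By the Cauchy–Schwarz inequality, for each $s$,
$$\sum_{y\in\mathcal C}\sqrt{\nu_{s,1}(y_1)\nu_{s,2}(y_2)}\leq\Big(\sum_{y\in\mathcal C}\nu_{s,1}(y_1)\Big)^{1/2}\Big(\sum_{y\in\mathcal C}\nu_{s,2}(y_2)\Big)^{1/2}\leq32.$$
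Also $\sum_s\sqrt{\lambda_s}\leq2^{(d+1)/2}$. Using the subadditivity of the square root,
$$\sum_y\min(\mu(y),\nu(y))\leq\sum_{y\in\mathcal C}\sqrt{\frac{\nu(y)}{|\mathcal C|}}\leq\frac{32\cdot2^{(d+1)/2}}{2^{(D-5)/2}}=2^{8-(D-d)/2}.$$
The total variation distance is 1 minus the left-hand side. ∎

It remains to construct a program in which some $N$ atoms have the distribution $\mu$.

**The program.** Identify $[k]=\{1,\dots,k\}$ with $\mathbb F_2^{\log k}$, so that a vector $x\in\mathbb F_2^D$ is a function $f:[k]\to[k]$. Then
$$\langle g_b,x\rangle=\sum_{i\in[k]}\gamma(b,i,f(i))$$
for suitable bits $\gamma(b,i,j)$. Number the pairs $(b,i)\in[N]\times[k]$ by $q=(b-1)k+i$. The program $\Pi_k$ has the following rules, for all such pairs, all $j,j'\in[k]$ with $j\neq j'$, and all $\delta\in\mathbb F_2$:

$$
\begin{array}{rl}
0:& S_{q,j}\\
\alpha:& C_0\qquad\qquad \alpha:\ T_{0,i}\qquad\qquad \alpha:\ Z_{b,0,0}\\
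\alpha:& T_{b,i}\leftarrow T_{b-1,i},\ S_{q,j},\ C_{j-1}\\
\alpha:& U_{0,j}\leftarrow C_{j-1}\\
\alpha:& U_{q,j}\leftarrow U_{q-1,j},\ S_{q,j'}\\
\alpha:& U_{q,j}\leftarrow U_{q-1,j},\ T_{N,i}\\
\alpha:& C_j\leftarrow U_{Nk,j}\\
\alpha:& Z_{b,i,\delta+\gamma(b,i,j)}\leftarrow Z_{b,i-1,\delta},\ S_{q,j}\\
\alpha:& \leftarrow S_{q,j},\ S_{q,j'}\\
\alpha:& \leftarrow \neg C_k.
\end{array}
$$

Its size is $O(Nk^3)$.

**Treewidth.** For each $q$, with pair $(b,i)$, form a bag containing

- the atoms $C_0,\dots,C_k$;
- the atoms $T_{b-1,i'}$, $T_{b,i'}$ and $T_{N,i'}$, for all $i'$;
- the atoms $U_{q-1,j}$, $U_{q,j}$ and $S_{q,j}$, for all $j$;
- the four atoms $Z_{b,i-1,\delta}$ and $Z_{b,i,\delta}$.

Each bag has at most $7k+5$ atoms, each atom occurs in consecutive bags, and the atoms of each rule lie in a common bag. For each rule, attach a leaf bag containing the rule and its at most four atoms. This is a tree decomposition of the incidence graph of width at most $7k+4$.

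**Stable models.** A member of $\mathrm{SM}[\Pi_k]$ that satisfies all hard rules is the least model of the hard definite rules together with a chosen set of facts $S_{q,j}$. The constraints require that at most one $j$ is chosen for each $q$ and that $C_k$ is derived. Conversely, every choice meeting these requirements gives such a member.

Note that $C_j$ can be derived only after $C_{j-1}$. If no $j$ is chosen for some $q$ with pair $(b,i)$, then $T_{N,i}$ is not derivable, so neither are $U_{q,1}$ and $C_1$. Hence exactly one $j$ is chosen for each pair, and we write $f_b(i)=j$. The rules now say the following.

- $T_{N,i}$ is derived after, and only after, all the atoms $C_{f_b(i)-1}$ with $b\in[N]$.
- $C_j$ is derived after, and only after, $C_{j-1}$ and all the atoms $T_{N,i}$ such that $f_b(i)=j$ for some $b$.

If all $f_b$ are equal, every $C_j$ is derivable, by induction on $j$. Otherwise $f_b(i)=j<j'=f_{b'}(i)$ for some $b,b',i$. Then $C_j$ must be derived after $T_{N,i}$, and $T_{N,i}$ after $C_{j'-1}$. Since $j'-1\geq j$, this is impossible, so $C_k$ is not derivable.

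Thus $\Pi_k$ is consistent, and its stable models correspond bijectively to the functions $f:[k]\to[k]$, that is, to the vectors $x\in\mathbb F_2^D$. All soft weights are 0, so the stable models are equally likely. In the stable model for $x$, the atom $Z_{b,k,1}$ is true if and only if $\langle g_b,x\rangle=1$. So the tuple $Y=(Z_{1,k,1},\dots,Z_{N,k,1})$ has the distribution $\mu$.

Taking marginals does not increase total variation distance, so the theorem follows from Lemma 4. ∎

## G Proof of Corollary 2

Let $W>0$. Modify $\Pi_k$ as follows, using a fresh atom $E$ for each constraint.

- Give every hard definite rule the weight $W$.
- Replace each constraint $\leftarrow S_{q,j},S_{q,j'}$ by the two rules $W: E\leftarrow S_{q,j},S_{q,j'}$ and $-W:E$.
- Replace the constraint $\leftarrow\neg C_k$ by the rule $-W: E\leftarrow C_k$.

All rules are now soft and definite. The new atoms and rules fit into leaf bags of size at most 5, so the bounds on size and treewidth are unchanged.

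The new atoms occur in no body. So the members of $\mathrm{SM}$ for the new program restrict to the members $I$ of $\mathrm{SM}[\Pi_k]$, and for a fixed $I$ we can sum over each new atom separately.

- A constraint of the first kind contributes the factor $e^W+1$ if $I$ satisfies it, and $2$ otherwise.
- The last constraint contributes $1+e^{-W}$ if $I$ satisfies it, and $e^{-W}$ otherwise.
- A formerly hard definite rule contributes $e^W$ if $I$ satisfies it, and $1$ otherwise.

In each case, the ratio of the second factor to the first tends to 0 as $W\to\infty$. Hence the marginal distribution on the original atoms tends to $P_{\Pi_k}$. For sufficiently large $W$, the distribution of $Y$ is within $\varepsilon$ of $\mu$. The claim follows from Lemma 4 and the triangle inequality. ∎
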